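# Simultaneous Gate Duplication, Sizing, Buffering and Routing for Performance and Power Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the *simultaneous device and interconnect design (SDID) problem*. Given a placed combinational circuit, we choose together the copies and sizes of its gates, the topology of every net, the repeaters, and the wire widths. We use the switch-level RC and Elmore delay models for a fixed technology. Routing is in the rectilinear plane without obstacles or congestion, and sizes and widths have no upper limit.

Suppose some design has delay $T$, measured in units of a minimum inverter's RC product, and power $P$. We give a randomized algorithm, polynomial in the input size, $T$ and $1/\varepsilon$, that finds a design with delay $(1+\varepsilon)T+O(\log(1/\varepsilon))$ and power $\varepsilon^{-O(1)}P$. Neither loss depends on the number of gates. For delay minimization alone, it attains $T^*+O(\log (T^*+2))$, where $T^*$ is the optimum. For a single net, one explicit inequality characterizes the achievable sink delays to the same accuracy. We also show that the power factor cannot be reduced to $1+\varepsilon$ unless NP $\subseteq$ BPP.

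## 1 Introduction

The speed and power of a circuit depend jointly on its devices and its wires. Cong and Koh [5] argued that the two should be optimized together, and they did so for a chain of drivers feeding one given routing tree. They named two further goals: to insert sized repeaters, and, in the long term, to make the topology part of the optimization. Behind these lies the same question for a whole circuit, where the sinks of one net are the drivers of the next. Can an efficient algorithm make all these choices and come provably close to the best design?

Earlier guarantees mostly fix the structure in advance. For a given netlist and given trees, continuous sizing is a convex problem [3, 9]. On one given tree, repeaters and widths can be chosen by dynamic programming [11, 18], and minimum-cost buffering has an approximation scheme [15]. A single line with freely sized buffers and wires has a closed-form optimum [4], and logical effort treats single paths [23]. Structural choices across a circuit are harder. Under load-dependent delays, global fanout optimization [19] and gate duplication [22] are NP-complete.

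More recent studies choose the topology. Scheifele [20] gave a constant-factor approximation for the Elmore delay of one unbuffered net. For buffered nets, the guarantees in [2, 12, 13] use a surrogate delay, which is linear in length with a penalty for each branching. Whole-chip methods coordinate the nets by resource sharing [6]. Bicriteria guarantees are known for networks in which the delay of each element is selected independently [7, 21], which is not the case when gates load one another.

In this paper we treat all these choices together, for a whole circuit and directly in the RC model. The technology is fixed, gates may be duplicated at their given positions, and sizes and widths are bounded only from below. We prove the following.

1. **Delay and power (Theorem 5).** If deadlines $T_o$ can be met with power $P$, a randomized algorithm meets the deadlines $(1+O(\varepsilon))T_o+O(\log(1/\varepsilon))$ with power $\varepsilon^{-O(1)}P^{1-\varepsilon}P_{\min}^{\varepsilon}$. Here $P_{\min}\le P$ is the least power of any design. The running time is polynomial in the input size, the largest deadline and $1/\varepsilon$.
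2. **Delay only (Corollary 1).** The minimum delay $T^*$ can be approached within an additive $O(\log(T^*+2))$.
3. **One net (Theorem 6).** An explicit inequality is necessary for a set of sink deadlines. It is also sufficient, up to the delay loss in item 1 and with power $\varepsilon^{-O(1)}P_{\min}$. No gate duplication is involved in this case.
4. **A limit (Theorem 7).** The power bound in item 1 cannot be replaced by $(1+\varepsilon)P$ unless NP $\subseteq$ BPP.

We know of no earlier approximation guarantee for the combined problem. The results are theoretical, and the constants are large.

Several ingredients are known. The optimal stage effort is classical [23], the single-line optimum underlies our function $B$ [4], and Kung [17] splits fanout trees into independent chains. Kraft-type inequalities for fanout appear in [2, 14], and logarithmic convexity of sizing in [9]. We also use the shallow-light trees of [16]. The new ingredients are a convex relaxation that covers every structure while accounting for minimum sizes, and a rounding whose losses do not compound along a path.

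Section 2 formulates the problems. Section 3 derives and computes a lower bound. Section 4 turns the bound into a design. Section 5 treats single nets and the limits of the result, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Performance Optimization

A *placed netlist* is a directed acyclic graph on $n$ nodes, none isolated. Each node has a position in the plane, and $|u-v|$ denotes rectilinear distance. Nodes without incoming arcs are *inputs*, nodes without outgoing arcs are *outputs*, and the others are *gates*. Each arc $(u,v)$ has a pin coefficient $g_{uv}$.

A *design* consists of the following.

* Each gate has one or more *copies* at its position. A copy $q$ has a real size $d_q\ge1$. Each input and each output has exactly one copy, of size 1. Thus, as in [5], every signal starts at a minimum-size driver.
* A copy $q$ of $v$ has one *pin*, of capacitance $g_{uv}d_q$, for each arc $(u,v)$.
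* Each copy of a non-output node $u$ drives a tree, possibly empty, of wire segments and inverters. These trees form *net* $u$. Their topologies and Steiner points are arbitrary. Inverters have sizes at least 1, and segments have widths at least $W_1>0$.
* Each pin for $(u,v)$ lies in exactly one tree of net $u$, behind an even number of inverters.

#### 2.1.1 RC Delay Model for Gates and Repeaters

We choose units so that a minimum inverter has resistance $R_{\min}=1$ and input capacitance $C_g=1$. Let $p>0$ be its diffusion capacitance. The *load* at a point is the total capacitance downstream of it, up to and including the next pins and inverter inputs.

An inverter of size $d$ has input capacitance $d$, and its delay under load $C$ is $p+C/d$. A copy of $u$ of size $d$ has delay $p_u+C/d$. We call $C/d$ the *effort*. Inputs are inverters. We assume $g_{uv}\ge1$ and $p_u\ge p$, so no gate is electrically better than an inverter.

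#### 2.1.2 Elmore Delay Model for Interconnect

A segment of length $b$ and width $w$ has resistance $R=r_0b/w$ and capacitance $c=(c_0w+c_1)b$, where $c_1\ge0$ accounts for fringing. With load $C$ at its far end, its delay is $R(C+c/2)$. We choose the unit of length so that $r_0c_0=1$.

The arrival time $\tau(q)$ is 0 for an input. For any other copy it is the latest arrival at its pins.

**Formulation 1 (SDID-D).** *Given a placed netlist, find a design minimizing the largest arrival time at an output.* We write $T^*$ for the infimum.

### 2.2 Performance and Power Optimization

In the model of [5], capacitive and short-circuit dissipation are linear in the capacitances and device sizes. Accordingly, we set

$$Power=\sum_u\alpha_u\big(C_{wire}(u)+C_{pin}(u)+\sigma S_{inv}(u)+\sigma_uS(u)\big).$$

The sum is over non-output nodes. The quantities $C_{wire}(u)$, $C_{pin}(u)$ and $S_{inv}(u)$ are the wire capacitance, pin capacitance and total inverter size of net $u$, and $S(u)$ is the total size of the copies of $u$. The switching activities $\alpha_u>0$ are arbitrary. The coefficients $\sigma,\sigma_u\ge p$ cover diffusion and short-circuit power, with $\sigma_u=\sigma$ for inputs.

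Let $\omega_v=\alpha_v\sigma_v+\sum_{(u,v)}\alpha_ug_{uv}$, omitting the first term for outputs. Copies and their pins contribute $\sum_v\omega_vS(v)$ to the power. Let $SMT(u)$ be the length of a shortest rectilinear Steiner tree on $u$ and its successors. The least power of any design is

$$P_{\min}=P_0+(c_0W_1+c_1)\sum_u\alpha_uSMT(u),\qquad P_0=\sum_v\omega_v .$$

**Formulation 2 (SDID-DP).** *Given a placed netlist, a deadline $T_o$ for each output $o$, and a budget $P$, find a design with $\tau(o)\le T_o$ for all $o$ and $Power\le P$.* Such a design is called *feasible*. We write $T=\max_oT_o$.

Constants in $O(\cdot)$ depend only on the technology $(p,\sigma,c_0,c_1,W_1)$. Running times count arithmetic operations and elementary functions as unit steps. The coefficients of our linear programs have polynomially bounded logarithms and are needed only to inverse-polynomial relative accuracy, so these programs can be solved in polynomial time.

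## 3 Lower Bounds for SDID Solutions

### 3.1 Relation between Driver Size, Distance and Delay

Let $\rho>e$ be the solution of $p+\rho=\rho\ln\rho$, which is the optimal stage effort [23]. For $\ell\ge0$ and $D>0$, define

$$B(\ell,D)=\max_{0<f\le\rho}\Big(1-\ln f+\frac{2\ell}{\sqrt f}-\frac Df\Big).$$

The expression in parentheses has derivative $(D-f-\ell\sqrt f)/f^2$ with respect to $f$. The following properties are immediate.

* **(B1)** $B$ is nondecreasing in $\ell$ and convex in $D$. For $h\ge0$, $B(\ell,D+h)\le B(\ell,D)-h/\rho$.
* **(B2)** Write $D=f+\ell\sqrt f+\beta$, where $0<f\le\rho$, $\beta\ge0$, and $\beta=0$ unless $f=\rho$. Then $B=\ell/\sqrt f-\ln f-\beta/\rho$ and $\partial B/\partial D=-1/f$.
* **(B3)** $B(\ell,D)\ge(2\sqrt\rho\,\ell-D-p)/\rho$, with equality if $D\ge\rho+\sqrt\rho\,\ell$.

In (B2), one should read $f$ as the effort of the driver, $\ell\sqrt f$ as the time spent in wire, and $\beta$ as the time spent in repeaters.

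**Lemma 1.** *In any design, let $q$ be a copy of $u$. Then*

$$d_q\ \ge\ \sum_{q'}g_{uv}\,d_{q'}\exp B\big(|u-v|,\ \tau(q')-\tau(q)-p_u\big),$$

*where $q'$ ranges over the copies with a pin in the tree of $q$, and $v$ is the node of $q'$.*

**Proof:** Delete the branches that contain no pin. This increases no delay. Follow the path from $q$ to one pin, of capacitance $C$. Along it the load changes in three ways:

* a wire segment reduces it by a factor $e^{a}$;
* an inverter of effort $f_i$ multiplies it by $f_i$;
* at a branching, only a fraction of it belongs to the branch taken.

Let $\psi$ be the product of these fractions. The values $\psi$ sum to 1 over all pins. If $f_0$ is the effort of $q$, then

$$\ln(d_q\psi/C)=\sum a-\ln f_0-\sum_{i\ge1}\ln f_i.$$

Fix $f\in(0,\rho]$. By concavity of the logarithm,

$$\ln f_0\le\ln f-1+\frac{f_0}f,\qquad \ln f_i\le\ln\rho-1+\frac{f_i}\rho=\frac{p+f_i}\rho\le\frac{p+f_i}f .$$

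A segment of length $b>0$ has $Rc\ge b^2$. Its delay $t$ therefore satisfies

$$t\ge b^2\Big(\frac1{e^a-1}+\frac12\Big)=\frac{b^2}2\coth\frac a2\ge\frac{b^2}a,$$

and so $a\ge2b/\sqrt f-t/f$.

The path has length at least $|u-v|$. Its delay, excluding $p_u$, is at most $D=\tau(q')-\tau(q)-p_u$. Adding the inequalities gives

$$\ln(d_q\psi/C)\ge1-\ln f+2|u-v|/\sqrt f-D/f.$$

Maximize over $f$, exponentiate, and sum the resulting bounds on $d_q\psi$ over the pins. □

Define

$$\Gamma_{uv}=g_{uv}\exp\frac{2\sqrt\rho\,|u-v|+p_u-p}{\rho},\qquad Z(v)=\sum_{q\text{ a copy of }v}d_q\,e^{-\tau(q)/\rho}.$$

Apply (B3) in Lemma 1, multiply by $e^{-\tau(q)/\rho}$, and sum over the copies of $u$. Since $Z=1$ at an input, we obtain:

**Theorem 1 (Path Inequality):** *Every design satisfies $Z(u)\ge\sum_{(u,v)}\Gamma_{uv}Z(v)$. Hence, if it meets the deadlines, then for every input $j$,*

$$\sum_o\ \sum_{\text{paths }\pi\text{ from }j\text{ to }o}e^{-T_o/\rho}\prod_{(u,v)\in\pi}\Gamma_{uv}\ \le\ 1.\qquad\square$$

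In a feasible instance, every path from an input to $o$ thus satisfies

$$\sum p_u\le T_o,\qquad\sum\rho\ln\Gamma_{uv}\le T_o,\tag{1}$$

the first inequality being obvious. We test (1) by longest-path computations and assume it for the rest of this section.

Among the paths ending at $v$, let $h(v)$ be the largest number of arcs. Let $H(v)$ be the largest value of the number of arcs plus the rectilinear length. By (1), $h(o)\le H(o)=O(T_o)$.

### 3.2 A Convex Relaxation

Put $\gamma=\rho^2$ and $\Theta=2(p+\rho)=\rho\ln\gamma$. From now on $\varepsilon$ is below a small technology constant. We assume that $\Theta/\varepsilon$ is an integer, which can be arranged by at most doubling $\varepsilon$.

For an arc $(u,v)$, round each coordinate of $v-u$ toward zero to a multiple of $\varepsilon$. This gives a point $z_{uv}$ with $|v-z_{uv}|\le2\varepsilon$ and $\ell_{uv}:=|z_{uv}-u|\le|v-u|$. Let $\bar p_u$ be the multiple of $\varepsilon/2$ in $(p_u-\varepsilon,\ p_u-\varepsilon/2]$. For $\Delta\ge\bar p_u$, define

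$$m_{uv}(\Delta)=g_{uv}\exp B(\ell_{uv},\ \Delta-p_u+2\varepsilon).$$

The function $\ln m_{uv}$ is convex and decreasing. The second argument of $B$ exceeds $\varepsilon$, so (B2) shows that $\ln m_{uv}$ has Lipschitz constant $L_0=((\sqrt\rho+T)/\varepsilon)^2$.

The relaxation gives every path its own copy of its first node. If the path $\pi$ starts at $v$ and $(u,v)$ is an arc, we write $u\pi$ for the extended path.

**Definition 1.** A *schedule* assigns a time $\tau(\pi)$ to every directed path, including the one-node paths. The time of the one-node path $v$ is its *release time* $r(v)$. We require

$$\tau(\pi)-\tau(u\pi)\ge\bar p_u,\qquad \tau(\pi)\ge r(v)\ \text{ if $\pi$ starts at }v.$$

One-node paths have *mass* 1, and $x(u\pi)=m_{uv}(\tau(\pi)-\tau(u\pi))\,x(\pi)$. Let $X(v)$ be the total mass of the paths starting at $v$. The *cost* of the schedule is

$$\lambda=\max\Big\{\max_{\text{inputs }j}X(j),\ \ \frac1{P'}\sum_v\omega_vX(v)\Big\},\qquad P'=P^{1-\varepsilon}P_0^{\varepsilon}.$$

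Masses stand for sizes and may be arbitrarily small. Minimum sizes enter only through the release times: each node has a unit mass at time $r(v)$ and no mass earlier. The constraints are linear in the times, and each $\ln x(\pi)$ is convex in them. Hence $\ln\lambda$ is convex.

Let $\mathcal K$ be the polytope of vectors $r$ with $r(j)=0$ for inputs, $r(v)-r(u)\ge p_u$ for arcs, and

$$r(o)=T_o+\varepsilon(p+\rho)h(o)=(1+O(\varepsilon))T_o\quad\text{for outputs.}$$

It is nonempty by (1).

**Theorem 2 (Lower Bound):** *If a feasible design exists, then some schedule with release times in $\mathcal K$ has cost $O(1/\varepsilon)$.*

**Proof:** Take a feasible design and redefine $\tau(o)=T_o$. By (B1), Lemma 1 and Theorem 1 remain valid. We construct two schedules and mix them.

*The first schedule follows the design.* Map the one-node path $v$ to an earliest copy $q(v)$ of $v$. Map $u\pi$ to the copy $q(u\pi)$ of $u$ that drives $q(\pi)$. Put $\tau_1(\pi)=\tau(q(\pi))$. This is a schedule, and its release times satisfy $r(v)-r(u)\ge p_u$.

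Let $Y(q)$ be the total mass of the paths mapped to $q$, and let $\lambda_0=1/(1-e^{-2\varepsilon/\rho})=O(1/\varepsilon)$. We claim that $Y(q)\le\lambda_0d_q$. In reverse topological order, Lemma 1, (B1) and $d_q\ge1$ give

$$Y(q)\le1+\sum_{q'}m_{uv}\big(\tau(q')-\tau(q)\big)Y(q')\le1+e^{-2\varepsilon/\rho}\lambda_0d_q\le\lambda_0d_q.$$

Thus $X_1(j)\le\lambda_0$ for inputs, and $\sum_v\omega_vX_1(v)\le\lambda_0P$.

*The second schedule keeps all masses small.* Give every path starting at $v$ the time

$$\tau_0(v)=-\rho\ln Z(v)+(p+\rho)h(v).$$

For an arc $(u,v)$, Theorem 1 gives

$$\Delta:=\tau_0(v)-\tau_0(u)\ \ge\ \rho\ln\frac{Z(u)}{Z(v)}+p+\rho\ \ge\ 2\sqrt\rho\,\ell_{uv}+p_u+\rho .$$

The equality case of (B3) applies, so

$$m_{uv}(\Delta)\le\Gamma_{uv}e^{-\Delta/\rho}\le\frac{\Gamma_{uv}Z(v)}{\rho Z(u)}.$$

These multipliers sum to at most $1/\rho<1/2$ over the arcs leaving $u$. By induction, $X_0(v)\le2$ for all $v$.

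*The mixture* $(1-\varepsilon)\tau_1+\varepsilon\tau_0$ has release times in $\mathcal K$. By convexity its masses satisfy $x\le x_1^{1-\varepsilon}x_0^{\varepsilon}$. Hölder's inequality gives $X(j)\le2\lambda_0$ and

$$\sum_v\omega_vX(v)\le(\lambda_0P)^{1-\varepsilon}(2P_0)^\varepsilon\le2\lambda_0P'.\qquad\square$$

### 3.3 Lower Bound Computation

A schedule has exponentially many variables. We search only over its $n$ release times and handle the rest by linear programming.

For $r$ satisfying $r(v)-r(u)\ge\bar p_u$ on all arcs, let $F(r)$ be the infimum of $\ln\lambda$ over schedules with release times $r$. Partial minimization preserves convexity, so $F$ is convex.

In the maximum norm, $\ln\lambda$ has Lipschitz constant $L=2nL_0$, and so does $F$. To see the latter, let $\|r-r'\|_\infty\le\xi$ and let $\tau$ be a schedule for $r$. For $\pi$ starting at $v$, put $\tau'(\pi)=\max\{\tau(\pi)-\xi,\ r'(v)\}$. This is a schedule for $r'$, and it lies within $\xi$ of $\tau$.

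Let $\delta$ divide $\varepsilon/2$, and let $\bar r$ be $r$ rounded down to multiples of $\delta$. The times at node $v$ are the multiples of $\delta$ from $\bar r(v)$ to $\max\bar r$. The program $LP(\bar r)$ has nonnegative variables $X(v,t)$ and $y_{uv}(t',t)$, the latter only for $t-t'\ge\bar p_u$. It minimizes $\lambda$ subject to

$$\sum_{t'}y_{uv}(t',t)=X(v,t)\quad\text{for every arc $(u,v)$ and time }t,$$

$$X(u,t')=[t'=\bar r(u)]+\sum_{(u,v)}\sum_tm_{uv}(t-t')\,y_{uv}(t',t),\tag{2}$$

$$\sum_tX(j,t)\le\lambda\ \text{ for inputs }j,\qquad\sum_{v,t}\omega_vX(v,t)\le\lambda P'.$$

Square brackets denote an indicator. Whenever $X(v,t)>0$, a solution defines a probability distribution $Q_{uv}(t'\mid t)=y_{uv}(t',t)/X(v,t)$. By (2), it is supported on times with $X(u,t')>0$.

**Lemma 2.** *The logarithm of the optimal value of $LP(\bar r)$ is within $L\delta$ of $F(r)$.*

**Proof:** Rounding all times of a schedule for $r$ down to multiples of $\delta$ gives a schedule for $\bar r$. Summing its masses by node and time gives a solution of the program. This proves the upper estimate.

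Conversely, take a solution and generate a random schedule for $\bar r$ by drawing $\tau(u\pi)$ from $Q_{uv}(\cdot\mid\tau(\pi))$. By (2) and induction in reverse topological order, the expected mass at node $v$ and time $t$ is $X(v,t)$. The expected times again form a schedule. By Jensen's inequality, its masses are at most the expected masses. So $F(\bar r)\le\ln\lambda$, and hence $F(r)\le\ln\lambda+L\delta$. □

The next lemma is a standard use of gradient descent with approximate function values. Its proof is in the Appendix.

**Lemma 3.** *In time polynomial in the input size, $T$ and $1/\varepsilon$, one can compute a random $r\in\mathcal K$ such that $F(r)\le\min_{\mathcal K}F+1$ with probability at least $1/2$.*

A solution of the program may feed one pin from many different times, but a real pin has one driver. We now remove this mixing and coarsen the time grid to $\varepsilon$.

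**Definition 2.** A *plan* has release times $r$, with $r=0$ at inputs. Each node $v$ has finitely many *slots* $(v,i)$, indexed by integers $i\ge0$, with masses $x(v,i)$. Every node has slot 0, and outputs have no other. For each slot $(v,i)$ and arc $(u,v)$, the plan specifies a feeding slot $(u,i')$, an effort $f$ and a repeater time $\beta$. With $\ell=\ell_{uv}$, these satisfy:

* **(P1)** $\beta$ is a nonnegative multiple of $\varepsilon$. Either $f=\rho$, or $f<\rho$, $\sqrt f$ is a positive multiple of $\varepsilon$, and $\beta=0$.
* **(P2)** $r(u)+i'\varepsilon+p_u+f+\ell\sqrt f+\beta\ \le\ r(v)+i\varepsilon+\varepsilon(4+2\sqrt\rho+\ell)$.
* **(P3)** $x(u,i')\ge[i'=0]+\sum g_{uv}\,x(v,i)\,e^{\ell/\sqrt f-\beta/\rho}/f$, summed over the slots fed by $(u,i')$.

For a plan we write $X(v)=\sum_ix(v,i)$.

**Lemma 4.** *For $r\in\mathcal K$, a solution of $LP(\bar r)$ can be converted in polynomial time into a plan with release times $\bar r$ and with $X(v)\le\sum_tX(v,t)$ for every $v$.*

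**Proof:** A *request* at $v$ is a pair $(x,\nu)$, where $x>0$ and $\nu$ is a distribution on the times with $X(v,t)>0$. Write $\bar\nu$ for its mean. Initially each node has one request, of mass 1, concentrated at $\bar r(v)$. Process the nodes in reverse topological order, performing two steps at each.

*Merge.* The requests $(x_k,\nu_k)$ with $\lfloor(\bar\nu_k-\bar r(v))/\varepsilon\rfloor=i$ form slot $(v,i)$. It has mass $x=\sum x_k$ and distribution $\nu=\sum x_k\nu_k/x$.

*Expand.* For each slot and each arc $(u,v)$, let $\nu'(t')=\sum_t\nu(t)Q_{uv}(t'\mid t)$ and $\Delta=\bar\nu-\bar\nu'\ge\bar p_u$. Send the request $(x\,m_{uv}(\Delta),\nu')$ to $u$. The slot that later absorbs it is the feeding slot. Decompose $\Delta-p_u+2\varepsilon$ as in (B2). Round $\beta$ and $\sqrt f$ up to multiples of $\varepsilon$, capping $f$ at $\rho$.

Before this rounding, (P2) holds with error $3\varepsilon$ and (P3) holds with equality. The rounding adds at most $\varepsilon(1+2\sqrt\rho+\ell)$ to the left side of (P2), and it does not increase the right side of (P3). So we obtain a plan.

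To bound the masses, fix a node $v_0$. For $X(v,t)>0$, define

$$\mu_v(t)=[v=v_0]+\sum_{(u,v)}\sum_{t'}Q_{uv}(t'\mid t)\,m_{uv}(t-t')\,\mu_u(t').$$

Multiplying (2) by $\mu_u(t')$ and summing gives $\sum_v\mu_v(\bar r(v))=\sum_tX(v_0,t)$.

Let $G_\nu$ denote the geometric mean under $\nu$. Consider the potential consisting of the mass of the slots of $v_0$ created so far, plus $x\,G_\nu(\mu_v)$ for each pending request. It starts at $\sum_tX(v_0,t)$ and ends at $X(v_0)$. It suffices to show that processing a node does not increase it.

For merging, the arithmetic-geometric mean inequality gives

$$x\,G_\nu(\mu_v)=x\prod_kG_{\nu_k}(\mu_v)^{x_k/x}\le\sum_kx_kG_{\nu_k}(\mu_v).$$

For expanding, we use superadditivity of geometric means, the arithmetic-geometric mean inequality under $Q_{uv}$, and convexity of $\ln m_{uv}$:

$$G_\nu(\mu_v)\ \ge\ [v=v_0]+\sum_{(u,v)}e^{\mathbb E\ln m_{uv}(t-t')}G_{\nu'}(\mu_u)\ \ge\ [v=v_0]+\sum_{(u,v)}m_{uv}(\Delta)\,G_{\nu'}(\mu_u).$$

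Here $t$ has distribution $\nu$ and $t'$ is drawn from $Q_{uv}(\cdot\mid t)$. Multiplied by $x$, the right side is the new contribution to the potential. □

Combining Theorem 2 with Lemmas 2–4, and taking $\delta\le1/L$, we have:

**Theorem 3.** *If a feasible design exists, then with probability at least $1/2$ we obtain a plan with $r(o)\le(1+O(\varepsilon))T_o$ for outputs, $X(j)=O(1/\varepsilon)$ for inputs, and $\sum_v\omega_vX(v)=O(P'/\varepsilon)$. The time is polynomial in the input size, $T$ and $1/\varepsilon$.* □

## 4 Simultaneous Design for Both Delay and Power Optimization

### 4.1 Building Blocks

We first build a *draft*, which differs from a design in three ways. Sizes may be any positive numbers. Inputs may have several copies. A wire of *density* $\kappa>0$ has capacitance $\kappa$ and resistance $1/\kappa$ per unit length.

A *buffer* of size $d$ is an inverter of size $d$ followed by one of size $\rho d$. Under load $\gamma d$ its delay is $\Theta$. All repeaters in the draft are buffers, so polarity is preserved. The *weight* of a block is its wire capacitance plus its total inverter size. Put

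$$\theta=\varepsilon^{21},\qquad\eta=\varepsilon\theta/\rho .$$

In each of the following three blocks, all sizes and densities are $\Omega(\eta)$. The proofs are in the Appendix.

**Lemma 5 (Chain).** *Let loads $C_1,C_2,\dots$ at one point have integer allowances $k_1,k_2,\dots\ge0$. There is a buffer chain of weight $O(\sum C_i)$ that reaches load $i$ with delay at most $k_i\Theta$. Its input load is at most $\sum C_i\gamma^{-k_i}+2\gamma\eta$, and at least any $C_i$ with $k_i=0$.*

**Lemma 6 (Line).** *Let $C\ge\eta$ and $\varepsilon^2\le f\le\rho$. Let $k\ge0$ be an integer, with $k=0$ unless $f=\rho$. There is a line of length $\ell$ that drives $C$ with delay at most $k\Theta+(1+\varepsilon)\ell\sqrt f$. Its input load is $C'\le\max\{Ce^{\ell/\sqrt f}\gamma^{-k},\gamma\eta\}$, and its weight is $O(C+C'+\eta\ell)$.*

Fix a node $u$. For a successor $v$, let $z'_v$ be the point obtained by rounding the coordinates of $v-u$ toward zero to multiples of $1/\varepsilon$.

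**Lemma 7 (Backbone).** *There is a tree rooted at $u$, with input load $\theta$ and weight $O(\theta(SMT(u)+1/\varepsilon))$, that drives a load of up to $2\theta$ at each distinct point $z'_v$. Its delay to $z'_v$ is at most $(2\sqrt\rho+O(\varepsilon))|z'_v-u|+O(1)$.*

### 4.2 From a Plan to a Design

Two obstacles remain. First, the time $\beta$ calls for a fractional number of buffers. We pass the fractional part upstream as a *phase*, so that the error never exceeds one buffer. Second, many masses are too small to build. We serve them all from one unit-size copy at the release time.

**Theorem 4 (Realization):** *A plan with $X(j)\le\lambda$ at all inputs can be converted into a design with integer sizes and with widths that are multiples of $W_1$, such that*

$$\tau(o)\le(1+O(\varepsilon))\,r(o)+O(\varepsilon)H(o)+O(\log(\lambda/\varepsilon)),$$

$$Power\le O(\varepsilon^{-24})\Big(\sum_v\omega_vX(v)+P_{\min}\Big).$$

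*The conversion is deterministic. Its time is polynomial in the size of the plan, $1/\varepsilon$, and the largest time or distance in the plan.*

**Proof:** We construct the draft in reverse topological order. Every copy $q$ of $v$ gets a slot $(v,i)$, a phase $\varphi\in[0,\Theta)$ that is a multiple of $\varepsilon$, and a size $d_q\ge\theta/\rho$. Its *nominal time* is

$$t(q)=r(v)+i\varepsilon+\varphi.$$

Every node has a *reserve copy* of size 1, with $i=0$ and $\varphi=0$. Outputs have no other copy.

**Grouping the pins.** Suppose the copies of all successors of $u$ are known. Consider the pin of such a copy $q$ on the arc $(u,v)$. Its capacitance is $C=g_{uv}d_q\ge\theta/\rho$. Take $i'$, $f$ and $\beta$ from the plan, and let $\ell=\ell_{uv}$. Define an integer $k$, a phase $\varphi'$ and a number $s$ by

$$\varphi+\beta=k\Theta+\varphi',\quad0\le\varphi'<\Theta,\qquad s=Ce^{\ell/\sqrt f}\gamma^{-k}.$$

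Then $k\ge0$, and $k=0$ unless $f=\rho$. By (P2),

$$r(u)+i'\varepsilon+\varphi'+p_u+f+\ell\sqrt f+k\Theta\ \le\ t(q)+O(\varepsilon)(1+\ell).\tag{3}$$

Pins with the same tuple $(i',\varphi',f,z_{uv})$ form a *group* $G$, and they share the value $\ell$. Let $s(G)$ be the sum of their values $s$, and let $J=\varepsilon(i'+\ell)$. We call $G$

* *heavy* if $s(G)\ge\theta(1+\ell)$;
* *near* if it is not heavy and $J<\varepsilon^{-3}$;
* *far* otherwise.

For $Y\ge1$, a group with $J\le Y$ has $O(Y/\varepsilon)$ choices for $i'$, $O(1/\varepsilon)$ for each of $\varphi'$ and $f$, and $O(Y^2/\varepsilon^4)$ for $z_{uv}$. Hence

$$\#\{G:J\le Y\}=O(Y^3\varepsilon^{-7}).\tag{4}$$

**Heavy and near groups.** Each such group gets its own *branch*. Join each pin to $z_{uv}$ by a wire whose density is the pin's capacitance $C$. This adds at most $2\varepsilon C$ to its load and $O(\varepsilon)$ to its delay.

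Let $k_0$ be the least $k$ in the group, and apply Lemma 5 at $z_{uv}$ with allowances $k-k_0$. Since $\sum C\gamma^{k_0-k}\ge\theta/\rho=\eta/\varepsilon$, the input load of the chain lies between $\theta/\rho$ and $(1+O(\varepsilon))\sum C\gamma^{k_0-k}$. Connect the chain to $u$ by Lemma 6 with allowance $k_0$. The resulting branch has

* input load at most $\max\{(1+O(\varepsilon))s(G),\ \gamma\eta\}$;
* delay at most $k\Theta+\ell\sqrt f+O(\varepsilon)(1+\ell)$ to each pin;
* weight $O(\sum C+s(G)+\eta(1+\ell))$.

For each triple $(i',\varphi',f)$ that has heavy groups, create a copy of $u$ in slot $i'$ with phase $\varphi'$, and let it drive their branches. Its size is $\sum s(G)/f\ge\theta/\rho$, summed over those groups. Since $\gamma\eta\le\theta$, its delay is at most $p_u+f+O(\varepsilon)$.

Attach all near branches to the reserve copy. By (4) there are $O(\varepsilon^{-16})$ of them. Each has $\ell<\varepsilon^{-4}$ and hence load $O(\theta\varepsilon^{-4})$. Their total load is $O(\varepsilon)$.

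**Far groups.** Attach the backbone of Lemma 7 to the reserve copy, whose delay is then at most $p_u+O(\varepsilon)$. Join each far pin to $z'_v$ by a wire of density $C$. This wire has length at most $2/\varepsilon$, so its input load is at most $3C/\varepsilon$ and its delay is $O(\varepsilon^{-2})$. At each point $z'_v$, drive these wires by one chain from Lemma 5, with allowances

$$k^*=\Big\lfloor\frac{J/2+\rho\ln(C/s)}{\Theta}\Big\rfloor .$$

We have $C/s\ge1/(\rho(1+\ell))$, $\ell\le J/\varepsilon\le J^2$ and $J\ge\varepsilon^{-3}$. So $k^*\ge0$ for small $\varepsilon$. Also $C\gamma^{-k^*}\le\gamma s\,e^{-J/(2\rho)}$. Using (4) and $s(G)<\theta(1+J/\varepsilon)$, we obtain, for small $\varepsilon$,

$$\sum_{\text{far pins}}\frac{3C}\varepsilon\gamma^{-k^*}\ \le\ \theta\cdot O(\varepsilon^{-9})\sum_{\text{integers }Y\ge\varepsilon^{-3}}Y^4e^{-Y/(2\rho)}\ \le\ \theta.$$

Each chain therefore has input load at most $\theta+2\gamma\eta\le2\theta$, as Lemma 7 requires.

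The delay from the output of the reserve copy to a far pin is at most

$$(2\sqrt\rho+O(\varepsilon))\ell+O(\varepsilon^{-2})+J/2+\rho\ln(C/s).$$

The term $O(\varepsilon^{-2})$ is at most $J/2$. Moreover $\rho\ln(C/s)=k\Theta-\rho\ell/\sqrt f$ and $2\sqrt\rho-\rho/\sqrt f\le\sqrt f$. So this delay is at most

$$i'\varepsilon+\ell\sqrt f+k\Theta+O(\varepsilon)\ell.$$

**Delay of the draft.** Let $q'$ be the copy that drives a pin of $q$. For all three kinds of group, (3) shows that the delay from the input of $q'$ to that pin is at most $t(q)-t(q')+O(\varepsilon)(1+\ell)$. Copies of inputs switch at time 0, which is no later than their nominal times. By induction, $\tau(o)\le r(o)+O(\varepsilon)H(o)$.

**Power of the draft.** We claim that the copies in each slot satisfy

$$\sum_{q\text{ in }(v,i)}d_q\,e^{-\varphi_q/\rho}\le x(v,i).$$

This holds at outputs. A pin of $q$ in a heavy group contributes

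$$\frac sf\,e^{-\varphi'/\rho}=d_qe^{-\varphi/\rho}\cdot g_{uv}\,\frac{e^{\ell/\sqrt f-\beta/\rho}}f$$

to the sum for $(u,i')$. Other pins contribute nothing, and the reserve copy contributes $[i'=0]$. The claim follows from (P3) by induction. Since $e^{\varphi/\rho}<\gamma$, we get $S(v)\le\gamma X(v)$.

The heavy groups of net $u$ have $\sum s(G)\le\rho S(u)$, and $S(u)\ge1$. Adding the weights of all wires and blocks, we find that net $u$ has weight $O(C_{pin}(u)/\varepsilon+S(u)+SMT(u))$. Since $\alpha_u\le\omega_u/p$, the draft has power

$$O\Big(\varepsilon^{-1}\sum_v\omega_vX(v)+P_{\min}\Big).$$

**Meeting the minimum sizes.** Multiply all densities, and all sizes except those of outputs, by $M=\varepsilon^{-23}$. No delay increases, and all scaled quantities are now $\Omega(1/\varepsilon)$.

Round the sizes up to integers. Give a wire of density $\kappa$ the width $\kappa/c_0$, rounded up to a multiple of $W_1$. No resistance increases. Every capacitance, with fringing now included, grows by a factor of at most $1+O(\varepsilon)$, and so does every delay. The power is now $O(M)$ times that of the draft.

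Finally, the copies of an input have total size $N=O(M\lambda)$. Regard them as inverters of its net. Drive them from the true minimum-size input through a cascade of sizes $2,4,\dots,2^b$, where $b$ is the least odd integer with $2^b\ge N$. Every pin then lies behind an even number of inverters. The cascade uses at most a constant times the power of those copies. It adds $O(\log N)=O(\log(\lambda/\varepsilon))$ to the delay, once per path. □

### 4.3 Algorithm for the SDID-DP and SDID-D Problems

The complete procedure is given in Table 1.

| Step | SDID Algorithm |
|---|---|
| 1 | Test (1). If it fails, report that no feasible design exists. |
| 2 | Choose release times $r\in\mathcal K$ (Lemma 3). |
| 3 | Solve $LP(\bar r)$ and convert the solution into a plan (Lemma 4). |
| 4 | In reverse topological order, build the copies, branches and backbones. |
| 5 | Scale, round, and add a driver cascade at each input. |

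*Table 1: The SDID algorithm.*

Combining Theorems 3 and 4, and using $H(o)=O(T_o)$ and $P_0\le P_{\min}\le P$, we have:

**Theorem 5 (Delay and Power):** *Fix a technology in the model of Section 2. There is an $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the SDID algorithm runs in time polynomial in the input size, $T$ and $1/\varepsilon$. If a feasible design exists, then with probability at least $1/2$ the algorithm returns a design with*

$$\tau(o)\le(1+O(\varepsilon))\,T_o+O(\log(1/\varepsilon))\quad\text{for every output }o,$$

$$Power\le O(\varepsilon^{-25})\,P^{1-\varepsilon}P_{\min}^{\varepsilon}\ \le\ O(\varepsilon^{-25})\,P.\qquad\square$$

Success can be certified from the value of the linear program, so repetition reduces the failure probability exponentially. The power budget is met outright once $P/P_{\min}$ exceeds a threshold of the form $\varepsilon^{-O(1/\varepsilon)}$.

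**Corollary 1 (Delay Only):** *In the same model, in expected time polynomial in the input size and $T^*$, one can compute a design whose delay is at most $T^*+O(\log(T^*+2))$ with probability at least $1/2$.*

**Proof:** Omit the power term from the cost and from the linear program. For $T=1,2,\dots$, run the algorithm with all deadlines equal to $T$ and with $\varepsilon=\min\{\varepsilon_0,1/T\}$. Stop at the first design that satisfies the delay bound of Theorem 5, which is $T+O(\log(T+2))$. Every trial with $T>T^*$ succeeds with probability at least $1/2$. □

## 5 Single Nets and Limits of the Trade-Off

### 5.1 The Achievable Delays of One Net

The setting of [5] has one input, no gates, and sinks $o$ with loads $C_o\ge1$ at distances $\ell_o$ from the source. We now leave the topology, drivers, repeaters and widths all free.

**Theorem 6 (Single Net):** *If some design meets the deadlines $T_o$, at any power, then*

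$$\sum_oC_o\exp\frac{2\sqrt\rho\,\ell_o-T_o}\rho\ \le\ 1.\tag{5}$$

*Conversely, suppose (5) holds and $0<\varepsilon\le\varepsilon_0$. Then a design with delays at most $(1+O(\varepsilon))T_o+O(\log(1/\varepsilon))$ and power $O(\varepsilon^{-24})P_{\min}$ can be computed deterministically, in time polynomial in the input size, $T$ and $1/\varepsilon$.*

**Proof:** Necessity is Theorem 1. For the converse, note that (5) implies $T_o\ge2\sqrt\rho\,\ell_o$. Use a plan with one slot per node, with mass 2 at the input $j$ and mass 1 at each sink. For sink $o$, set $r(o)=T_o+p+\rho$ and $f=\rho$. Let $\beta$ be $T_o-\sqrt\rho\,\ell_{jo}$, rounded up to a multiple of $\varepsilon$.

Conditions (P1) and (P2) are immediate. By (5), the sum in (P3) is at most $1/\rho$. Now apply Theorem 4 with $H(o)=1+\ell_o$. □

Thus the sinks divide a unit resource into shares $\psi_o$, and to first order sink $o$ receives the delay $2\sqrt\rho\,\ell_o+\rho\ln(C_o/\psi_o)$. This derives from the RC model a law of the kind assumed in [2, 13], and it identifies the coefficients.

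### 5.2 Limits of the Power Guarantee

For one net, nearly optimal delays cost only a bounded multiple of $P_{\min}$. For circuits this is false, so the dependence on $P$ in Theorem 5 is needed.

To see this, take a path of $2k$ gates at one point, with all $p_u=p$, $\alpha_u=1$ and $\sigma_u=\sigma$. The first $k$ gates have pin coefficient 1, the next $k$ have $\rho^2$, and the output load is $\rho$. Then $P_{\min}=O(k)$. The sizes $\rho,\rho^2,\dots,\rho^k,\rho^{k-1},\dots,1$ give delay $T=(2k+1)(p+\rho)$. Let $v$ be the $k$-th gate. In any design of delay $t$, Theorem 1 gives

$$S(v)\,e^{-kp/\rho}\ \ge\ Z(v)\ \ge\ \rho^{2k+1}e^{-t/\rho}=e^{(T-t)/\rho}.$$

So $t\le T+kp/2$ forces $S(v)\ge e^{kp/(2\rho)}$.

We next show that delay and power cannot both be approximated arbitrarily well. The reduction is modeled on those for the discrete time-cost trade-off problem [7, 8].

**Theorem 7 (Hardness):** *Let $a(\varepsilon)=o(1/\varepsilon)$. Suppose that for each fixed $\varepsilon>0$ there is a randomized algorithm, polynomial in the input size and $T$, that on feasible instances returns with probability at least $1/2$ a design with delays at most $(1+\varepsilon)T_o+a(\varepsilon)$ and power at most $(1+\varepsilon)P$. Then NP $\subseteq$ BPP.*

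**Proof:** There is a $\xi\in(0,1)$ such that approximating minimum vertex cover in cubic graphs within $1+\xi$ is NP-hard [1]. Take a cubic graph on $N$ vertices and a greedy proper coloring $\chi$ with colors $1,\dots,4$. Let $s=\xi/4$, let $C$ be a large constant, and put $U=sC$ and $A_x=2C\chi(x)$.

Place all nodes at one point, with $\alpha_u=1$. Unless stated otherwise, $g_{uv}=1$, $p_u=p$ and $\sigma_u=\sigma$. A *pad* is a gate with a prescribed intrinsic delay.

* For each vertex $x$, form a path consisting of an input, a pad of delay $A_x$, gates $u_x$ and $v_x$, and an output. Set $g_{u_xv_x}=C$ and $\sigma_{u_x}=8\sigma/s$. The deadline is $A_x+C+c'$, for a sufficiently large technology constant $c'$.
* For each edge $xy$ with $\chi(x)<\chi(y)$, connect $v_x$ to $u_y$ through a pad of delay $A_y-A_x-C+U$.

Suppose there is a vertex cover of size $k$. Then $k\ge N/2$. Use unit sizes, and for each cover vertex $x$ insert inverters of sizes $1$ and $1/(1-2s)$ after $u_x$. Up to $O(1)$, the delay from $u_x$ to $v_x$ is $C-2U$ for cover vertices and $C$ for the others.

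By induction on the color, again up to $O(1)$, every $u_x$ is reached by time $A_x+U$, and by time $A_x$ if $x$ is outside the cover. So all deadlines are met. The power is at most

$$P:=P_{\min}+2\sigma(1+2s)k=O(Ck).$$

In the design returned for this budget, call $x$ *marked* if net $u_x$ has at least two inverters or $S(u_x)\ge1+s/4$. Each marked vertex adds at least $2\sigma$ to $P_{\min}$. So at most $(1+2s+O(\varepsilon C))k$ vertices are marked.

If $x$ is unmarked, then $u_x$ drives $v_x$ without inverters, with delay at least $C-U/4$. If both ends of an edge $xy$ with $\chi(x)<\chi(y)$ are unmarked, the output of $y$ is therefore reached no earlier than $A_y+C+U/2$. This contradicts the delay guarantee whenever

$$sC/2>9\varepsilon C+2c'+a(\varepsilon).$$

Put $C=c''/\varepsilon$, with $c''$ small enough that the term $O(\varepsilon C)$ above is at most $\xi/2$. The displayed inequality then holds for a small fixed $\varepsilon$. The marked vertices form a cover of size at most $(1+\xi)k$. Trying every $k$ proves the theorem. □

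## 6 Conclusion and Future Work

In the RC model with free duplication and unbounded sizes and widths, the devices and interconnect of a whole placed circuit can be designed together with a provable guarantee. The delay is asymptotically optimal, and the power exceeds the budget by at most a factor that depends only on the accuracy and the technology. The added freedom helps the algorithm: copies absorb the rounding of repeater counts, and one driver cascade per input pays for minimum sizes throughout the circuit.

Several questions remain. Our construction does not cover a bounded set of widths, as used in [5], or circuits whose gates may not be duplicated. It also ignores slew, obstacles and congestion. Finally, the factor $\varepsilon^{-25}$ has not been optimized, and we do not know whether a power factor independent of $\varepsilon$ is possible.

## Appendix

### 1 Choosing the Release Times (Lemma 3)

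**Proof:** We smooth $F$ and apply stochastic gradient descent, in the manner of [10]. Let $\zeta=\min\{\varepsilon/4,\ 1/(8L)\}$. Since $\bar p_u\le p_u-\varepsilon/2$, the function $F$ is defined within maximum-norm distance $\zeta$ of $\mathcal K$. Put $\tilde F(r)=\mathbb E\,F(r+\zeta U)$, with $U$ uniform on $[-1,1]^n$. Then $\tilde F$ is convex, and $|\tilde F-F|\le1/8$ on $\mathcal K$.

Let $U^{v,\pm}$ be $U$ with coordinate $v$ set to $\pm1$. The quantity

$$\frac{F(r+\zeta U^{v,+})-F(r+\zeta U^{v,-})}{2\zeta}$$

has mean $\partial\tilde F/\partial r(v)$ and absolute value at most $L$. Evaluate it by Lemma 2 with $\delta\le\zeta$, which introduces an error of at most $L\delta/\zeta$. This gives a gradient estimate $\hat g$ of Euclidean norm at most $\Lambda=2L\sqrt n$.

Let $R=O(T\sqrt n)$ bound the diameter of $\mathcal K$, and let $r^*$ minimize $F$ on $\mathcal K$. Take $N$ projected gradient steps of size $b=R/(\Lambda\sqrt N)$. Summing the inequalities

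$$\|r_{k+1}-r^*\|^2\le\|r_k-r^*\|^2-2b\langle\hat g_k,r_k-r^*\rangle+b^2\Lambda^2$$

gives $\sum_k\langle\hat g_k,r_k-r^*\rangle\le R\Lambda\sqrt N$. By convexity, the average $r$ of the iterates satisfies

$$\mathbb E\,\tilde F(r)-\tilde F(r^*)\le\frac{R\Lambda}{\sqrt N}+\frac{R\sqrt n\,L\delta}\zeta .$$

Polynomially large $N$ and $1/\delta$ make each term at most $1/8$. Then $\mathbb E\,F(r)-F(r^*)\le1/2$, and Markov's inequality completes the proof. □

### 2 Chain (Lemma 5)

**Proof:** Let $C^{(k)}$ be the total load with allowance $k$. Build the chain from the largest allowance down to 0, and let $A_k$ be the input load after level $k$.

If $A_{k+1}\ge\gamma\eta$, insert a buffer of size $A_{k+1}/\gamma$, so that $A_k=C^{(k)}+A_{k+1}/\gamma$. Otherwise connect directly, so that $A_k=C^{(k)}+A_{k+1}$. In both cases,

$$C^{(k)}\le A_k\le C^{(k)}+A_{k+1}/\gamma+\gamma\eta,$$

which gives the bounds on $A_0$. A load with allowance $k$ lies behind at most $k$ buffers, each of delay $\Theta$. A buffer of size $d$ reduces the load by $(\gamma-1)d$, so the buffer sizes sum to at most $\sum C_i$. □

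### 3 Line (Lemma 6)

**Proof:** Build the line backward from the load, and let $A$ denote the current input load. Whenever fewer than $k$ buffers have been used and $A\ge\gamma\eta$, insert a buffer of size $A/\gamma$. Otherwise lay wire until a buffer becomes possible or the length $\ell$ is covered. Stop when neither step applies. Throughout, $A\ge\eta$.

Wire is laid in segments of length $b\le\varepsilon\sqrt f$ and capacitance $(e^{b/\sqrt f}-1)A$. Such a segment multiplies $A$ by $e^{b/\sqrt f}$ and has density at least $\eta/\sqrt\rho$. Its delay is

$$b^2\Big(\frac1{e^{b/\sqrt f}-1}+\frac12\Big)\le b\sqrt f+\frac{b^2}2\le(1+\varepsilon)b\sqrt f .$$

This proves the delay bound. At the end, either all $k$ buffers have been used and $C'=Ce^{\ell/\sqrt f}\gamma^{-k}$, or $C'<\gamma\eta$.

The buffers inserted before any wire have total size at most $C$. Later buffers have size $\eta$ and occur only when $f=\rho$, at spacing $\sqrt\rho\ln\gamma$. So the total buffer size is $D=O(C+\eta\ell)$. The wire capacitance equals $C'-C+(\gamma-1)D$, which gives the bound on the weight. □

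### 4 Backbone (Lemma 7)

**Proof:** Consider the grid of spacing $1/\varepsilon$ through $u$. A shortest Steiner tree of the net meets $O(1+\varepsilon\,SMT(u))$ closed grid squares. Their boundaries form a connected set containing $u$ and all the points $z'_v$. So a minimum spanning tree of these points has length $O(SMT(u)+1/\varepsilon)$.

We use the following theorem of [16]. In a connected graph with nonnegative lengths and a root, one can find in polynomial time a spanning tree in which every root distance is stretched by at most $1+\varepsilon$, and whose length is at most $1+2/\varepsilon$ times that of a minimum spanning tree.

Apply it to the complete graph on our points. Embed the edges as shortest grid paths, and take a shortest-path tree of their union. This tree has $O(SMT(u)+1/\varepsilon)$ grid edges, and it reaches each $z'_v$ within distance $(1+\varepsilon)|z'_v-u|$.

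Place a buffer of size $\theta$ at every vertex, including the root. Build each grid edge by Lemma 6 with $C=\theta$, $f=\rho$ and $k=\lceil1/(\varepsilon\sqrt\rho\ln\gamma)\rceil$. The edge then has input load at most $\theta$, weight $O(\theta)$, and delay at most $2\sqrt\rho/\varepsilon+O(1)$.

Each vertex buffer drives at most four edges and a load of at most $2\theta$, so its delay is $O(1)$. Summing along a root path gives the delay bound, and summing over the tree gives the weight. □
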